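# Diversity in Kemeny Rank Aggregation: From Unanimity to Any Fixed Majority Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

When several rankings summarize an election about equally well, a user may want to see a few that differ as much as possible. Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf gave a fixed-parameter algorithm that finds $r$ rankings with Kemeny score within $\delta$ of the optimum, pairwise Kendall-Tau distance at least $s$, and large total distance. Its structural parameter, the unanimity width, uses only the comparisons on which all voters agree. One dissenting vote can make it maximal.

We show that, for every fixed $\varepsilon>0$, unanimity can be replaced by a majority whose margin is an $\varepsilon$-fraction of the voters. The problem is fixed-parameter tractable in $\delta$, $r$, $s$ and the resulting *$\varepsilon$-majority width*, even for partially ordered votes. This width never exceeds the unanimity width and can be zero when the latter is maximal. With the other parameters fixed, the dependence on $r$ drops to $2^{O(r\log r)}$, and for $s=1$ to $2^{O(\sqrt r)}$. We also prove that, under the Exponential Time Hypothesis, a dependence of $2^{o(w\log w)}$ on the unanimity width $w$ is impossible, even for two optimal rankings of complete votes.

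## 1 Introduction

An objective function rarely records everything that matters to the person who will use a solution. The study of *diverse solutions* responds by asking for a short list of good solutions that are far apart. Such problems are usually NP-hard, so one looks for algorithms whose superpolynomial cost depends only on a few parameters.

In Kemeny Rank Aggregation (KRA), $m$ voters order $n$ candidates, and a ranking is charged for each pairwise disagreement with a voter. The diverse version has three further parameters: the number $r$ of rankings, the *imperfection* $\delta$ by which their scores may exceed the optimum, and the *scatteredness* $s$, a lower bound on their pairwise distances. The sum of these distances, the *diversity*, should reach a target $d$.

Arrighi et al. [1] studied this problem under the *unanimity width* $w$. This is the pathwidth of the graph that joins two candidates unless all votes order them in the same way. They obtained the running time

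$$(w!\cdot\delta)^{O(r)}\cdot s^{r^2}\cdot d\cdot n\cdot\log(n^2m). \tag{1}$$

They proved it for the more general problem Completion of an Ordering (CO), whose solutions are the linear extensions of a given partial order.

Unanimity is a demanding requirement. If all voters but one submit the same ranking and the last submits its reverse, then $w=n-1$. We ask how much agreement is really needed, and how the cost grows with $r$.

### 1.1 Our Contribution

The *$\varepsilon$-majority width* $w_\varepsilon$ is defined like $w$, but from the best partial order whose comparisons all have a margin of at least $\varepsilon m$ votes (Definition 2). This order need not be supplied. We have $w_\varepsilon\le w_1=w$. For example, if some 51% of the votes have unanimity width $w'$, then $w_{0.02}\le w'$, whatever the other votes are. Put

$$\Delta=\frac{\delta}{\varepsilon m},\qquad W=2+\frac{w_\varepsilon}{\varepsilon}+\min\{\Delta,\sqrt{r\Delta}\},\qquad N(r,s)=\min\Big\{(s+1)^{\binom r2},\,(er)^{r(s+1)}\Big\}. \tag{2}$$

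Our main result (Theorem 13) maximizes the diversity, for partial votes, in time

$$O(mn^2)+W^{O(rW)}\cdot(\delta+1)^r\cdot N(r,s)\cdot n .$$

For $s=1$, where the rankings only have to be distinct, the second term can be replaced by $\min\{Q^{O(r)},2^{O(\sqrt{Qr})}\}\cdot n$ with $Q=W^{O(W)}(\delta+1)$ (Theorem 15).

Both bounds also hold for CO, with $W=w+2$, where $w$ is the pathwidth of the cocomparability graph of the given order. Up to constants in the exponents and the time to read the input, they are then never worse than (1). For fixed $w$, $\delta$ and $s\ge2$, the dependence on $r$ falls from $2^{O(r^2)}$ to $2^{O(r\log r)}$. For $s=1$, it falls from exponential to $2^{O(\sqrt r)}$.

One distinction matters in this comparison. The reduction from KRA to CO in [1] only considers rankings that extend the unanimity order. This is harmless for $\delta=0$, but not in general: with one complete vote and $\delta=1$ there are $n$ near-optimal rankings, and only one extends that order. We handle both arbitrary rankings and extensions of the unanimity order. For arbitrary rankings, our dependence on $\delta/m$ at fixed $r$ is subexponential but not polynomial.

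For complete votes and fixed $r$, we deduce an algorithm that is subexponential in the permitted Kemeny score *per voter*, with no width assumption (Corollary 14).

Finally, we prove three lower bounds.

- Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(w\log w)}(nm)^{O(1)}$, even for complete votes, $r=2$, $\delta=0$ and $s=1$ (Theorem 17). In contrast, one optimal ranking can be found in time single-exponential in $w$ [1, 2].
- Unless P = NP, the dependence on $1/\varepsilon$ cannot be polynomial, even for one optimal ranking and $w_\varepsilon\le2$ (Theorem 21).
- Unless P = NP, the dependence on $r$ for CO cannot be polynomial, even for $w=1$, $\delta=3$ and $s=1$ (Theorem 22).

### 1.2 Related Work

Running $r$ dynamic programs together goes back to Baste et al. [4]. We take from [1] the idea of storing only the amount by which a partial solution exceeds the best one. De et al. [7] compute many distinct Kemeny rankings under several parameters, without a diversity objective. They make the restriction to the unanimity order explicit, and point out that the diverse problem was known to be tractable only under unanimity width.

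General methods for diverse solutions include colour coding [13], determinantal sieving [9], and the oracle frameworks of Kumabe [19] and Ashok et al. [3]. They use the solution size or the diversity threshold as a parameter, whereas our solution size and total diversity are unbounded. Lemma 11 shares with colour coding the idea of renaming the few coordinates that matter. Gima [11] treats diverse optimal solutions of logically definable graph problems and, like [1], records all truncated pairwise distances.

Confining an optimal ranking to a neighbourhood of a reference ranking, and then searching over prefixes, is the method of Betzler et al. [5] and of Karpinski and Schudy [14]. Lemma 7 is a local-improvement argument in this tradition. Lemma 8 adapts Pilipczuk's use of degree orderings and matchings for semicomplete digraphs [23]. On such digraphs, Feedback Arc Set is fixed-parameter tractable in the degreewidth [15] and polynomial for bounded cycle rank [17]. Fomin and Pilipczuk [10] used partition numbers to obtain subexponential algorithms for ordering problems. We use them to count groups of coinciding partial solutions.

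Large margins alone do not make KRA easy: it is NP-hard even when every pair is split two to one [21]. This is why our definition asks for a partial order. Finding two distant linear extensions is NP-hard when the width is unbounded [6]. The first step of our ETH reduction follows the approach of Kim and Gonçalves to ordering constraints [16].

## 2 Preliminaries

Let $C$ be a set of $n$ candidates, and write $[n]=\{1,\dots,n\}$. A *ranking* is a linear order on $C$, which we also read as a word. The set of the first $t$ candidates of a ranking $\pi$ is its *prefix* $\pi[t]$. Symmetric difference is denoted by $\triangle$. We count arithmetic operations at unit cost; the logarithm in (1) accounts for their bit cost.

The *cocomparability graph* $G_\rho$ of a partial order $\rho$ joins distinct incomparable elements. A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each vertex occupies a nonempty interval of bags and the ends of each edge share a bag. Its width is the largest bag size minus one. The least possible width is the *pathwidth* $\mathrm{pw}$.

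A path decomposition of $G_\rho$ is *$\rho$-consistent* if $x<_\rho y$ whenever all bags containing $x$ precede all bags containing $y$. We use the known fact that $G_\rho$ has a $\rho$-consistent path decomposition of width $\mathrm{pw}(G_\rho)$ [2, 12].

**Lemma 1.** *Let $w=\mathrm{pw}(G_\rho)$ and $0\le t\le n$. There is a partition $(L,B,R)$ of $C$ with $|L|=t$ and $|B|\le w$ such that $x<_\rho y$ for all $x\in L$ and $y\in R$.*

*Proof.* For $t=0$ take $R=C$. Otherwise, fix a consistent decomposition of width $w$ and sort the candidates by their last bags. Let $L$ consist of the first $t$ candidates, and let $X$ be the last bag of the $t$-th. Then $B=X\setminus L$ has at most $w$ elements. Members of $L$ never occur after $X$, and candidates outside $L\cup B$ occur only after $X$. Consistency gives the claim. ∎

## 3 The Kemeny Rank Aggregation Problem

A *partial vote* is a partial order on $C$. It is *complete* if it is a ranking. Given a list $\Pi$ of $m\ge1$ partial votes, let $c(x,y)$ be the number of votes that put $y$ strictly before $x$. The *Kemeny score* of a ranking is

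$$c(\pi)=\sum_{x<_\pi y}c(x,y),$$

and $\mathrm{opt}$ is its minimum. The *Kendall-Tau distance* of two rankings is the number of pairs that they order differently. The *diversity* of $\pi_1,\dots,\pi_r$ is the sum of the distances between $\pi_i$ and $\pi_j$ over all $i<j$.

> **Problem name:** Diverse KRA
> **Given:** A list $\Pi$ of partial votes and integers $\delta\ge0$ and $r,s\ge1$.
> **Output:** Among all $r$-tuples of rankings with scores at most $\mathrm{opt}+\delta$ and pairwise distances at least $s$, one of maximum diversity, or the answer that there is no such tuple.

The *unanimity order* is the intersection of the votes. In the *restricted* variant of the problem, the rankings must extend this order.

**Parameterizing by majorities.** The *margin* of $x$ over $y$ is $\mu(x,y)=c(y,x)-c(x,y)$, which lies between $-m$ and $m$. Fix a rational $\varepsilon\in(0,1]$, and write $x\rhd y$ if $\mu(x,y)\ge\varepsilon m$. This relation is asymmetric, but it may have cycles.

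**Definition 2.** The *$\varepsilon$-majority width* $w_\varepsilon$ of $\Pi$ is the minimum of $\mathrm{pw}(G_\rho)$ over all partial orders $\rho$ on $C$ such that $x<_\rho y$ implies $x\rhd y$.

The unanimity order always qualifies, and for $\varepsilon=1$ it contains every order that qualifies. Hence $w_\varepsilon\le w_1=w$. Unlike $w$, the majority width is also controlled by average disagreement.

**Lemma 3.** *If all votes are complete, then $w_{1/2}\le8\sqrt{\mathrm{opt}/m}$.*

*Proof.* Let $J(x)$ be the set of $t\in[n]$ such that at least $m/8$ votes put $x$ at a position $\le t$ and at least $m/8$ votes put it at a position $\ge t$. This is an interval containing a median position of $x$. Fewer than $m/8$ votes put $x$ to the left of $J(x)$, and fewer than $m/8$ put it to the right.

Define $x<_\rho y$ if $\max J(x)<\min J(y)$. In that case more than $3m/4$ votes put $x$ before $y$, so $\rho$ qualifies for $\varepsilon=1/2$. The sets $\{x:t\in J(x)\}$, for $t\in[n]$, form a path decomposition of $G_\rho$.

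Suppose that bag $t$ has $h$ members, and let $\pi$ be optimal. If a member of this bag has position $p$ in $\pi$, its displacements between $\pi$ and the votes sum to at least $(m/8)|p-t|$. Over $h$ distinct positions $p$, the numbers $|p-t|$ sum to at least $(h^2-1)/4$. On the other hand, the displacement of a candidate is at most the number of inverted pairs containing it, so all displacements sum to at most $2\,\mathrm{opt}$. Thus $(h-1)^2\le 64\,\mathrm{opt}/m$ for every nonempty bag. ∎

The next fact is standard for complete votes.

**Lemma 4.** *Every optimal ranking extends the unanimity order.*

*Proof.* Suppose that all votes have $x<y$ but $y<_\pi x$, and exchange $x$ and $y$ in $\pi$. The cost of this pair falls by $m$. For $z$ between them, the cost $c(y,z)+c(z,x)$ becomes $c(x,z)+c(z,y)$. By transitivity of the votes, $c(x,z)\le c(y,z)$ and $c(z,y)\le c(z,x)$. So the score falls. ∎

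## 4 Completion of an Ordering

An instance of CO consists of a partial order $\rho$ on $C$ and nonnegative integer costs $c(x,y)$, with $c(x,x)=0$. We define $c(\pi)$ as above and let $\mathrm{opt}$ be its minimum over the linear extensions of $\rho$. This differs from the objective in [1] by an additive constant. A ranking is *admissible* if it extends $\rho$ and costs at most $\mathrm{opt}+\delta$.

> **Problem name:** Diverse CO
> **Given:** A partial order $\rho$, costs $c$, and integers $\delta\ge0$ and $r,s\ge1$.
> **Output:** Among all $r$-tuples of admissible rankings with pairwise distances at least $s$, one of maximum diversity, or the answer that there is no such tuple.

Diverse KRA is the case in which $\rho$ compares no distinct candidates. The restricted variant is the case in which $\rho$ is the unanimity order. By Lemma 4, both cases have the same optimum.

**Guides.** Our algorithms use the following object in place of a path decomposition.

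**Definition 5.** Let $u\ge2$ be an integer. A *$u$-guide* consists of a ranking $\gamma$ and sets $Z_0,\dots,Z_n$ of at most $u^2$ candidates each, such that for every $t$ and all admissible $\pi_1,\dots,\pi_r$, not necessarily distinct, the set

$$\bigcup_{i=1}^r\big(\pi_i[t]\mathbin\triangle\gamma[t]\big)$$

is contained in $Z_t$ and has at most $u$ elements.

**Lemma 6.** *For an instance of Diverse CO with $w=\mathrm{pw}(G_\rho)$, a $u$-guide with $u\le2w+2$ can be computed in time $O(n^2)$.*

*Proof.* Let $\gamma$ be any linear extension. Let $P_t$ contain the candidates with fewer than $t$ strict predecessors, let $S_t$ contain those with fewer than $n-t$ strict successors, and put $Z_t=P_t\cap S_t$. A candidate that is among the first $t$ in one extension but not in another lies in $Z_t$.

Lemma 1 gives $|P_t|\le t+w$. Applied to the reverse order, it gives $|S_t|\le n-t+w$. Since $P_t\cup S_t=C$, we get $|Z_t|\le2w$. Take $u=2+\max_t|Z_t|$. ∎

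## 5 Diverse KRA Parameterized by Majority Width

We first construct a guide from the margins. We then solve Diverse CO for any given guide.

### 5.1 Constructing a Guide

A *separation* is a partition $(L,B,R)$ of $C$ such that $x\rhd y$ for all $x\in L$ and $y\in R$. Even an optimal ranking may put members of $R$ before members of $L$, because of their margins against $B$. The next lemma limits this effect.

**Lemma 7.** *Let $(L,B,R)$ be a separation, and let $A$ be a prefix of a ranking $\pi$ with Kemeny score at most $\mathrm{opt}+\delta$. Then*

$$|A\cap R|\,\big(\varepsilon|L\setminus A|-|B|\big)\le\frac\delta m
\qquad\text{and}\qquad
|L\setminus A|\,\big(\varepsilon|A\cap R|-|B|\big)\le\frac\delta m .$$

*Proof.* For the first inequality, put $g=\varepsilon|L\setminus A|-|B|$. We may assume $g>0$. Give weight $\varepsilon$ to the members of $L$, weight $-1$ to those of $B$, and weight $0$ to those of $R$. Let $S(j)$ be the weight of $\pi[j]$, and let $p$ maximize $S$. For every $j\le|A|$,

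$$S(p)-S(j)\ge S(n)-S(j)\ge g .$$

In particular, $p>|A|$.

Within the first $p$ positions, move all members of $R$ behind the other candidates, keeping the order inside both groups. A candidate $y\in R$ at position $j\le p$ passes exactly the candidates $x\notin R$ at positions $j+1,\dots,p$. Passing $x$ lowers the score by $\mu(x,y)$, which is at least $m$ times the weight of $x$. So $y$ saves at least $m(S(p)-S(j))$. This amount is nonnegative by the choice of $p$, and it is at least $mg$ if $y\in A$. The total saving is at most $\delta$, so $|A\cap R|\,mg\le\delta$.

For the second inequality, reverse $\pi$ and all votes, and apply the first to the separation $(R,B,L)$ and the prefix $C\setminus A$. ∎

**Lemma 8.** *Given the margins, one can compute in time $O(n^2)$ a ranking $\gamma$ and sets $B_0,\dots,B_n$ of size at most $8w_\varepsilon$ such that, for every $t$, the sets*

$$L_t=\gamma[t]\setminus B_t,\qquad B_t,\qquad R_t=C\setminus(\gamma[t]\cup B_t)$$

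*form a separation.*

*Proof.* Let $\mathrm{in}(x)=|\{y:y\rhd x\}|$, and let $\gamma$ list the candidates by nondecreasing $\mathrm{in}(x)$. Call $(x,y)$ *bad at $t$* if $x\in\gamma[t]$, $y\notin\gamma[t]$, and $x\rhd y$ fails. Let $B_t$ be the set of endpoints of a maximal matching of bad pairs. By maximality, $(L_t,B_t,R_t)$ is a separation.

To bound the matching, let $T=\{x:\mathrm{in}(x)<t\}$, which is a prefix of $\gamma$. By Lemma 1, there is a separation $(L,B,R)$ with $|L|=t$ and $|B|\le w_\varepsilon$. Members of $R$ have $\mathrm{in}(x)\ge t$, so $T\subseteq L\cup B$.

We also have $|T|\ge t-w_\varepsilon$. This is trivial if $t<w_\varepsilon$. Otherwise, take a separation $(L',B',R')$ with $|L'|=t-w_\varepsilon$ and $|B'|\le w_\varepsilon$. By asymmetry, each $x\in L'$ has $\mathrm{in}(x)\le|L'|+|B'|-1<t$.

It follows that $|T\mathbin\triangle\gamma[t]|\le w_\varepsilon$ and $|L\setminus T|\le2w_\varepsilon$. Hence the set

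$$B\cup(T\mathbin\triangle\gamma[t])\cup(L\setminus T)$$

has at most $4w_\varepsilon$ elements. If $x\in\gamma[t]$ and $y\notin\gamma[t]$ both avoid it, then $x\in L$ and $y\in R$, so $(x,y)$ is not bad. The matching therefore has at most $4w_\varepsilon$ pairs.

From $t$ to $t+1$, one candidate changes sides. Delete its matching pair, if any, and try to match it and its former partner to unmatched candidates. This restores maximality in time $O(n)$. ∎

**Lemma 9.** *For either variant of Diverse KRA, a $u$-guide with $u=O(W)$ can be computed from the margins in time $O(n^2)$, where $W$ is as in (2).*

*Proof.* Apply Lemma 8, and let $b=\max_t|B_t|$. Set $B_t=\emptyset$ for $t<0$ and $t>n$. For an integer $j\ge1$, put $\ell=b+\lceil b/\varepsilon\rceil+j$. Let $Z_t^j$ consist of $B_{t-\ell}$, $B_{t+\ell}$, and the candidates at positions $t-\ell+1,\dots,t+\ell$ of $\gamma$. Its size is at most

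$$h_j=4b+2\lceil b/\varepsilon\rceil+2j .$$

Let $\pi$ be admissible and $A=\pi[t]$. We claim that

$$\big|(A\mathbin\triangle\gamma[t])\setminus Z_t^j\big|\le2\lfloor\Delta/j\rfloor. \tag{3}$$

If $A\setminus\gamma[t]$ has elements outside $Z_t^j$, then $t+\ell<n$ and they all lie in $A\cap R_{t+\ell}$. We have $|L_{t+\ell}\setminus A|\ge\ell-b\ge b/\varepsilon+j$. The first inequality of Lemma 7 gives $|A\cap R_{t+\ell}|\le\Delta/j$.

If $\gamma[t]\setminus A$ has elements outside $Z_t^j$, then $t-\ell>0$ and they all lie in $L_{t-\ell}\setminus A$. We have $|A\cap R_{t-\ell}|\ge t-(t-\ell+b)=\ell-b$. The second inequality gives $|L_{t-\ell}\setminus A|\le\Delta/j$. This proves (3).

Now use (3) with $j_0=\lfloor\Delta\rfloor+1$ and with $j_1=\lfloor\sqrt{r\Delta}\rfloor+1$. The first choice shows that the union in Definition 5 is contained in $Z_t:=Z_t^{j_0}$. Together, they bound its size by

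$$u'=\min\{h_{j_0},\ h_{j_1}+2r\lfloor\Delta/j_1\rfloor\}=O(W).$$

Since $\Delta\le W^2$, we have $h_{j_0}=O(W^2)$. Take $u=\max\{2,u',\lceil\sqrt{h_{j_0}}\rceil\}$. ∎

### 5.2 Building the Rankings Together

Fix an instance of Diverse CO and a $u$-guide. The *prefix graph* has, at level $t$, a vertex for each $t$-element set $A$ such that $A\mathbin\triangle\gamma[t]$ is a subset of $Z_t$ of size at most $u$. There is an arc from a vertex $A$ to a vertex $A\cup\{x\}$ on the next level if $A$ contains all strict $\rho$-predecessors of $x$. This arc has *letter* $x$ and length $\sum_{y\notin A}c(x,y)$.

Each level has at most $(u^2+1)^u$ vertices. The letters leaving level $t$ lie in $Z_t\cup Z_{t+1}\cup(\gamma[t+1]\setminus\gamma[t])$, so there are at most $2u^2+1$ of them.

We store $A$ as $A\mathbin\triangle\gamma[t]$. In time $O(n^2)$ we tabulate, for all $x$ and $t$, the sum $\sum_{y\notin\gamma[t]}c(x,y)$ and the number of strict predecessors of $x$ outside $\gamma[t]$. Each arc can then be tested and measured in time $u^{O(1)}$. So the graph, and the distance $f(A)$ from $\emptyset$ to each vertex $A$, can be computed in further time $u^{O(u)}n$.

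A path from $\emptyset$ to $C$ spells a linear extension, and its length is the cost of that extension. Every admissible ranking arises in this way, so $f(C)=\mathrm{opt}$. We identify paths starting at $\emptyset$ with their words. The *excess* of a path from $\emptyset$ to $A$ is its length minus $f(A)$. Extending a path never lowers its excess.

The only *$0$-bundle* is the tuple of $r$ empty paths. For $t\ge1$, a *$t$-bundle* $(\alpha_1,\dots,\alpha_r)$ arises from a $(t-1)$-bundle by appending one arc to each path, subject to two conditions:

- every path has excess at most $\delta$;
- the endpoints $A_1,\dots,A_r$ satisfy $|\bigcup_i(A_i\mathbin\triangle\gamma[t])|\le u$.

By Definition 5, the $n$-bundles are exactly the $r$-tuples of admissible rankings.

For a $t$-bundle, put $I=\bigcap_iA_i$ and $U=(\bigcup_iA_i)\setminus I$. Both $I\mathbin\triangle\gamma[t]$ and $U$ lie in $\bigcup_i(A_i\mathbin\triangle\gamma[t])$, so there are at most $(u^2+1)^{2u}$ pairs $(I,U)$ per level. The *type* of $\alpha_i$ consists of its excess and the word $\beta_i$ obtained from $\alpha_i$ by deleting $I$. This word uses distinct letters of $U$. Given $(I,U)$, the number of types is therefore at most

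$$q=3(\delta+1)\,u!\,.$$

Every $\alpha_i$ contains all of $I$. It thus decides the order of each pair of candidates that meets $I$, however it is continued. Let $D_{ij}$ count the pairs meeting $I$ that $\alpha_i$ and $\alpha_j$ decide differently. These numbers are Hamming distances between binary vectors on a common set of coordinates. At level $n$, they are the Kendall-Tau distances. The *value* of the bundle is $\sum_{i<j}D_{ij}$.

**Lemma 10.** *Suppose that letters $x_1,\dots,x_r$ are appended to the paths of a $t$-bundle. From $t$, $I$, $U$, the types and these letters, one can determine in time $(ru)^{O(1)}$ whether the result is a bundle. If it is, one can also determine the new sets $I',U'$, the new types, and the increase of each $D_{ij}$. These rules commute with permutations of the indices.*

*Proof.* The set $A_i$ consists of $I$ and the letters of $\beta_i$. So we know the new arcs and endpoints, and hence $I'$ and $U'$. The excess grows by the length of the new arc plus $f(A_i)-f(A_i\cup\{x_i\})$. The new word is $\beta_ix_i$ with $I'$ deleted.

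The newly counted pairs have the form $\{x,y\}$ with $x\in I'\setminus I$ and $y\notin I$. Path $i$ puts $y$ first exactly when $y$ occurs before $x$ in $\beta_ix_i$. If $y$ occurs in none of these $r$ words, all paths agree on the pair. Only $(ru)^{O(1)}$ pairs remain to be examined. No step distinguishes among the indices. ∎

The scatteredness condition requires the matrix $(\min\{s,D_{ij}\})_{i<j}$. When $s$ is small compared with $r$, few such matrices can occur.

**Lemma 11.** *Over all $r$-tuples of binary vectors of any common length, there are at most $N(r,s)$ matrices of pairwise Hamming distances truncated at $s$.*

*Proof.* The bound $(s+1)^{\binom r2}$ is immediate. For the other bound, join two indices if their vectors have distance less than $s$, and choose a rooted spanning tree of each component. There are fewer than $rs$ coordinates on which the ends of some tree edge differ. Give them distinct labels from $[rs]$. For each index, record its parent and the set of labels on which it differs from its parent. A root is its own parent.

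The record determines the matrix. Indices in different trees have entry $s$. Within a tree, two vectors differ exactly on the symmetric difference of the label sets along the path between them. The number of records is at most

$$\Big(r\sum_{j\le s}\binom{rs}{j}\Big)^r\le\big(r(er)^s\big)^r\le(er)^{r(s+1)}. \qquad ∎$$

**Theorem 12.** *Given a $u$-guide, Diverse CO can be solved in time $O(n^2)+u^{O(ru)}(\delta+1)^rN(r,s)\,n$.*

*Proof.* The *state* of a bundle consists of $I$, $U$, the $r$ types and the truncated distance matrix. By Lemma 10, two $t$-bundles with the same state admit the same tuples of next letters, and each such tuple gives them the same next state and the same gain in value. It therefore suffices to keep one bundle of maximum value for each state.

Start from the $0$-bundle. At each level, try all tuples of letters on all stored states. Merge equal resulting states by radix sort, keeping the largest value and a pointer to the step that produced it. At level $n$, choose a state of maximum value among those whose matrix entries all equal $s$, and follow the pointers. If there is no such state, there is no solution.

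Only states of actual bundles are generated. By Lemma 11, a level holds at most $(u^2+1)^{2u}q^rN(r,s)$ of them. Each has at most $(2u^2+1)^r$ extensions, and each extension takes time $(ru)^{O(1)}$. ∎

The costs and the unanimity order can be computed from the votes in time $O(mn^2)$. Combining Theorem 12 with Lemmas 9 and 6 gives our main result.

**Theorem 13.** *For every rational $\varepsilon\in(0,1]$, Diverse KRA over partial votes and its restricted variant can be solved in time*

$$O(mn^2)+W^{O(rW)}\cdot(\delta+1)^r\cdot N(r,s)\cdot n,$$

*with $W$ and $N(r,s)$ as in (2). For Diverse CO, the same bound holds with first term $O(n^2)$ and $W=\mathrm{pw}(G_\rho)+2$. In particular, for restricted Diverse KRA one may also take $W=w+2$.*

**Corollary 14.** *Fix $r$. Given complete votes and integers $k\ge0$ and $s\ge1$, put $\kappa=2+k/m$. In time $2^{O(\sqrt\kappa\log\kappa)}(nm)^{O(1)}$ one can find a most diverse $r$-tuple of rankings with scores at most $k$ and pairwise distances at least $s$, or report that none exists.*

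*Proof.* We may assume $k\le mn^2$ and $s\le n^2$. Apply Lemma 8 with $\varepsilon=1/2$, and let $b=\max_t|B_t|$. If $b>64\sqrt{k/m}$, then $\mathrm{opt}>k$ by Lemma 3, and we reject.

Otherwise, the proof of Lemma 9, which uses $w_\varepsilon$ only through $b$, gives a guide with $u=O(\sqrt{r\kappa})$ for every $\delta\le k$. Apply Theorem 12 with one ranking and $\delta=0$ to find $\mathrm{opt}$. If $\mathrm{opt}>k$, reject. If not, apply it again with $r$ rankings and $\delta=k-\mathrm{opt}$. ∎

## 6 Sub-Exponential Time Algorithm for Distinct Rankings

When $s=1$, the scatteredness condition only forbids repetitions. We can then forget the indices of the paths and record how many coincide.

**Theorem 15.** *Given a $u$-guide, Diverse CO with $s=1$ can be solved in time*

$$O(n^2)+\min\big\{Q^{O(r)},\,2^{O(\sqrt{Qr})}\big\}\cdot n,\qquad\text{where } Q=3(\delta+1)(2u^2+1)\,u!\,.$$

*In each setting of Theorem 13, this applies with $Q=W^{O(W)}(\delta+1)$ after the same preprocessing.*

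Since $W\le2+w_\varepsilon/\varepsilon+\Delta$ for every $r$, Diverse KRA with $s=1$ and fixed $\varepsilon$, $w_\varepsilon$ and $\delta$ takes time $O(mn^2)+2^{O(\sqrt r)}n$.

A *$Q$-coloured partition* of $r$ is a multiset of pairs (colour, positive integer), with $Q$ available colours, whose integers sum to $r$. Let $p_Q(r)$ be their number. It is nondecreasing in both arguments. The following estimate is classical.

**Lemma 16.** $p_Q(r)\le\min\{(2Q)^r,\ e^{3\sqrt{Qr}}\}$.

*Proof.* There are $2^{r-1}$ compositions of $r$, each with at most $Q^r$ colourings. For the second bound, the generating function gives $p_Q(r)e^{-\theta r}\le\prod_{k\ge1}(1-e^{-\theta k})^{-Q}$ for all $\theta>0$. Moreover,

$$-\sum_{k\ge1}\ln(1-e^{-\theta k})=\sum_{j\ge1}\frac1{j(e^{\theta j}-1)}\le\frac2\theta .$$

Take $\theta=\sqrt{Q/r}$. ∎

*Proof of Theorem 15.* Group the paths of a bundle into *classes* of identical words. Let $M$ be the multiset containing one pair (type, size) for each class. The state is now $(I,U,M)$, so a level has at most $(u^2+1)^{2u}p_Q(r)$ states.

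Appending letters divides each class into subclasses that receive different letters. Describe this step by the multiset $M'$ containing one triple (old type, letter, size) for each subclass. This is a $Q$-coloured partition of $r$. At a given level, the set of possible descriptions depends only on $M$.

The subclasses are exactly the new classes, because different words remain different when extended. By Lemma 10, the data $I$, $U$ and $M'$ therefore determine whether the step is legal, the next state, and the gain in value. Again it suffices to keep one best bundle per state. At level $n$ we accept the states in which all classes have size one, and recover the rankings by replaying the stored steps.

It remains to list the descriptions $M'$ for a given $M$ without examining every assignment of letters. Process the classes one at a time. For each class, go through the letters and choose how many of its remaining members receive the current letter, with the last letter receiving all that remain. Remove duplicate partial descriptions after every choice. A partial description is a $Q$-coloured partition of an integer at most $r$, and this integer determines how many members of the current class remain. So at most $(r+1)p_Q(r)$ partial descriptions are kept in each of at most $r(2u^2+1)$ rounds.

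Since $(u^2+1)^{2u}=Q^{O(1)}$, a level takes time $p_Q(r)^2(rQ)^{O(1)}$. Lemma 16 completes the proof. ∎

## 7 Lower Bounds

A *request* $x\to y$ asks that $x$ precede $y$. A ranking *violates* it if it puts $y$ first.

### 7.1 The Dependence on the Width

**Theorem 17.** *Unless ETH fails, no algorithm decides in time $2^{o(w\log w)}(nm)^{O(1)}$ whether complete votes of unanimity width $w$ have two optimal rankings at distance at least a given $d$.*

We construct two rankings that take turns copying a permutation along a sequence of layers. A large distance forces them to hold opposite permutations on every layer, and one clause is tested at every second copy.

**Ordering clauses.** In $k\times k$ Clique, one is given a graph on $[k]\times[k]$ and asks for a clique with one vertex in each row. Under ETH, this cannot be decided in time $2^{o(k\log k)}$ [20].

Let $V=\{v_1,\dots,v_k,e_0,\dots,e_k\}$. We seek a linear order $\prec$ on $V$ that satisfies the unit clauses $e_{j-1}\prec e_j$, $e_0\prec v_i$ and $v_i\prec e_k$ for all $i,j\in[k]$. For all nonadjacent $(i,j)$ and $(i',j')$ with $i\ne i'$, it must also satisfy

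$$(v_i\prec e_{j-1})\lor(e_j\prec v_i)\lor(v_{i'}\prec e_{j'-1})\lor(e_{j'}\prec v_{i'}).$$

Placing $v_i$ between $e_{j-1}$ and $e_j$ selects the vertex $(i,j)$. So such an order exists exactly when the clique does. By repeating literals, we write every clause as $\bigvee_{l=1}^4(y_l\prec x_l)$.

Let $\mathrm{Out}(u,v;y)$ mean that $u\prec v$ and $y$ is not between them. Take twelve auxiliary elements $Y=\{f_l,g_l,h_l:l\in[4]\}$. With $h_5=h_1$, the *constraints* of a clause are

$$\mathrm{Out}(x_l,g_l;y_l),\qquad h_l\prec g_l,\qquad \mathrm{Out}(f_l,y_l;h_l),\qquad f_l\prec h_{l+1}\qquad(l\in[4]).$$

**Claim 18.** *An order on $V$ satisfies a clause if and only if it extends to an order on $V\cup Y$ that satisfies the constraints of the clause.*

*Proof.* If $x_l\prec y_l$, the constraints give in turn $g_l\prec y_l$, $h_l\prec y_l$ and $h_l\prec f_l\prec h_{l+1}$. This cannot hold for all four $l$.

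Conversely, rotate the indices so that literal $4$ is true. List first the $f_l$ of the true literals, and then the pairs $h_lf_l$ of the false literals by increasing $l$. Continue with $V$, inserting $g_l$ after $x_l$ and before the next element of $V$ for each false literal. End with the pairs $h_lg_l$ of the true literals. This order satisfies all the constraints. ∎

**Stages.** Let $T$ be twice the number of clauses. The candidates form the disjoint sets

$$C_0,\ M_1,\ C_1,\ \dots,\ M_T,\ C_T, \tag{4}$$

where $C_t=\{c^t_v:v\in V\}$ and $M_t=\{p_t,q_t\}\cup\{a_z^t,b_z^t:z\in Y\}$. *Stage $t$* is $C_{t-1}\cup M_t\cup C_t$. For $v\in V$, put $a_v^t=c_v^{t-1}$ and $b_v^t=c_v^t$. We omit the index $t$ when working within one stage.

A stage is *open* in a ranking if $p<q$, and *closed* otherwise. A ranking is *proper* if it satisfies the following conditions.

- **P1.** Candidates that share no stage are ordered as in (4).
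- **P2.** In every stage, $a_u<b_u$, $a_u<p$ and $q<b_u$ for all $u\in V\cup Y$.
- **P3.** In stage $t$, no member of $C_{t-1}\cup C_t$ lies between $a_z$ and $b_z$ for any $z\in Y$.
- **P4.** In a closed stage, the intervals $[a_u,b_u]$ for $u\in V\cup Y$ are pairwise disjoint. They thus define an order $\prec$ on $V\cup Y$.
- **P5.** If stage $2j-1$ is closed, this order satisfies the constraints of clause $j$.

By P2 and P3, an open stage of a proper ranking has the form

$$C_{t-1}<\{a_z:z\in Y\}<\{p\}<\{q\}<\{b_z:z\in Y\}<C_t .$$

Call these sets *groups*. Together with (4), this display orders all groups linearly. Any ranking that follows the group order is proper, with all stages open. A pair of candidates inside one group is *free*; let $F$ be the number of free pairs. Any other pair is *displaced* in a ranking if it is ordered against the group order.

In a proper ranking, each displaced pair lies in exactly one stage, which is closed. Consider $u\prec v$ in a closed stage, so that $a_u<b_u<a_v<b_v$. These four candidates contain one displaced pair if $u,v$ are both in $V$ or both in $Y$, and two otherwise. The pair $\{p,q\}$ is displaced. The only other pairs that can be displaced are $\{q,a_u\}$ and $\{b_u,p\}$. So a closed stage has at most

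$$K=\binom{|V|}2+\binom{12}2+24|V|+1+2(|V|+12)$$

displaced pairs, with equality if $q$ is first and $p$ is last in the stage. Put $d=F+KT$.

**Claim 19.** *There are two proper rankings at distance at least $d$ if and only if the clauses are satisfiable.*

*Proof.* A proper ranking cannot close two consecutive stages $t$ and $t+1$. Indeed, take $u\prec v\prec x$ from $V$ in stage $t$, so that $c_u^t<c_v^t<c_x^{t-1}$. Then P4 in stage $t+1$ would give $c_u^{t+1}<c_v^t<c_x^{t-1}$, contrary to P1. Hence a proper ranking closes at most $T/2$ stages and displaces at most $KT/2$ pairs.

Let $\pi$ and $\sigma$ be proper and at distance at least $d$. Then they disagree on every free pair, each closes $T/2$ stages, and no pair is displaced in both. Because of the pairs $\{p_t,q_t\}$, every stage is closed in exactly one of them. So one of them, say $\pi$, closes the odd stages, and $\sigma$ closes the even stages.

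A ranking that closes stage $t$ orders $C_{t-1}$ and $C_t$ alike, as copies of $V$. The other ranking is its reverse on both layers, so it also orders them alike. Thus $\pi$ induces the same order of $V$ on all layers. By P5 and Claim 18, this order satisfies every clause.

Conversely, let $\tau$ satisfy the clauses. In $\pi$, write each odd stage as a contiguous block: first $q$, then the pairs $a_ub_u$ in an extension of $\tau$ given by Claim 18, then $p$. In $\sigma$, do the same for the even stages, using any extension of the reverse of $\tau$. In both rankings, arrange the blocks and the remaining groups according to the group order. Order each remaining group oppositely to the other ranking, in which it belongs to a block. Both rankings are proper, and they disagree on all free pairs and on $K$ further pairs in each stage. ∎

**Claim 20.** *In time polynomial in $k$, one can construct complete votes of unanimity width $O(k)$ whose optimal rankings are exactly the proper rankings.*

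*Proof.* We first express properness by requests. Within a stage, let $\chi=\mathbf 1(q<p)$ and $X_{uv}=\mathbf 1(b_u<a_v)$, where $\mathbf 1$ denotes an indicator. Let $\Phi$ be the sum, over all stages, of the following terms:

- $\mathbf 1(a_z<x)-\mathbf 1(b_z<x)$, for $z\in Y$ and $x\in C_{t-1}\cup C_t$;
- $\chi-X_{uv}-X_{vu}$, for distinct $u,v\in V\cup Y$;
- $X_{vu}$, for each constraint $u\prec v$ or $\mathrm{Out}(u,v;y)$ that P5 assigns to the stage;
- $\chi+X_{uy}-X_{uv}-X_{vy}$, for each such constraint $\mathrm{Out}(u,v;y)$.

Assume P2. Then $X_{uv}\le\chi$, at most one of $X_{uv}$ and $X_{vu}$ is $1$, and $X_{uv}=X_{vy}=1$ implies $X_{uy}=1$. So every term is nonnegative. Terms of the first kind vanish exactly when P3 holds. In an open stage, all other terms vanish. In a closed stage, terms of the second kind vanish exactly when P4 holds, and then the last two kinds vanish exactly when P5 holds. Thus, under P1 and P2, the proper rankings are exactly the minimizers of $\Phi$.

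Since $-\mathbf 1(x<y)=\mathbf 1(y<x)-1$, the function $\Phi$ is a constant plus the number of violated requests in a multiset $\mathcal R$ of polynomial size. Each request lies within a stage.

Define *buckets* $H_0=C_0$ and $H_t=M_t\cup C_t$. A pair is *near* if its bucket indices differ by at most one, and *far* otherwise. Pairs within a stage are near, and P1 orders far pairs by their buckets. Obtain $\mathcal R'$ from $\mathcal R$ by adding $|\mathcal R|+1$ copies of each comparison that P1 or P2 imposes on a near pair. Among rankings that order all far pairs correctly, the proper rankings are exactly those that violate the fewest requests of $\mathcal R'$.

A *quartet* consists of four complete votes, each listing every bucket contiguously. The first lists the buckets in increasing order. For each $i\in\{0,1,2\}$, another vote cuts this sequence before every index congruent to $i$ modulo $3$ and reverses the order of the buckets within each piece. Every bucket has one internal order in two of the votes and the opposite order in the other two. A quartet splits each near pair evenly and supports the correct order of each far pair by at least three votes to one.

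For a request $x\to y$ on a near pair, the internal orders can be chosen so that $y$ immediately precedes $x$ in one vote. This is possible because two consecutive buckets appear next to each other in both orders within a quartet. Swapping $x$ and $y$ in that vote makes their split three to one in favour of the request and changes no other pair.

Take one modified quartet for each request of $\mathcal R'$, and one unmodified quartet. The score of a ranking is a constant, plus twice the number of violated requests, plus at least $2(|\mathcal R'|+1)$ for each incorrectly ordered far pair. So the optimal rankings are the proper ones.

All votes agree on buckets whose indices differ by at least three. The sets $H_t\cup H_{t+1}\cup H_{t+2}$ therefore form a path decomposition showing $w<3(|V|+26)=O(k)$. ∎

By Claims 19 and 20, an algorithm as in Theorem 17 would solve $k\times k$ Clique in time $2^{o(k\log k)}$. This proves the theorem.

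### 7.2 The Dependence on the Margin

The next reduction is in the spirit of the hardness of skew multicut with two terminal pairs in acyclic digraphs [18].

**Theorem 21.** *Computing $\mathrm{opt}$ is NP-hard for lists of $m$ complete votes with $w_{1/m}\le2$.*

*Proof.* Let $G$ be a graph on $[\nu]$ with edge set $E$ and independence number $\alpha$. Create candidates $a$ and $b$, candidates $x_v,y_v$ for each vertex, and a candidate $z_e$ for each edge. Each request $x_v\to y_v$ has weight $1$. The following requests have weight $H=\nu+1$:

- $a\to b$, and $a\to x_v$ and $y_v\to b$ for every vertex $v$;
- $y_u\to z_e$ and $z_e\to x_v$ for every edge $e=\{u,v\}$ with $u<v$;
- a triangle $a\to b\to z_e\to a$ for every edge $e$, with its own copy of $a\to b$.

We claim that the minimum violated weight is $H|E|+\nu-\alpha$. Given an independent set $S$, list the $y_v$ with $v\notin S$, then the $z_e$ whose smaller endpoint is outside $S$, then $a$. Continue with the pairs $x_vy_v$ for $v\in S$, then $b$, the remaining $z_e$, and the remaining $x_v$. This ranking violates weight $H|E|+\nu-|S|$.

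Every ranking violates a request in each triangle. An optimal ranking therefore violates exactly one per triangle and no other request of weight $H$. So it has $a<b$, with no $z_e$ between them. The set $\{v:x_v<y_v\}$ is independent, since an edge $e=\{u,v\}$ inside it with $u<v$ would give $a<x_u<y_u<z_e<x_v<y_v<b$. This proves the claim.

Let $\tau$ list, for $v=1,\dots,\nu$, the candidates $x_v$, $y_v$ and the $z_e$ with smaller endpoint $v$. All requests that avoid $a$ and $b$ agree with $\tau$. Multiply all weights by $n^2$, and add a request of weight $1$ for every comparison in $\tau$. The added weight is less than $n^2$, so the new minimum still determines $\alpha$.

Following McGarvey [22], represent each unit of weight on $x\to y$ by the two votes $xy\omega$ and $\omega^{\mathrm{rev}}xy$, where $\omega$ lists the other candidates. The score is a known constant plus twice the violated weight. Every comparison in $\tau$ has positive margin. The bags $\{a,b,x\}$, for $x$ in the order $\tau$, show that $w_{1/m}\le2$. ∎

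### 7.3 The Dependence on the Number of Rankings

**Theorem 22.** *Diverse CO is NP-hard for $\mathrm{pw}(G_\rho)=1$, $\delta=3$ and $s=1$, with $r$ given in unary.*

*Proof.* It is NP-complete to decide whether $d_1,\dots,d_\nu$ is the degree sequence of a 3-uniform hypergraph without repeated edges [8]. We may assume that $\sum_id_i=3\eta$ for an integer $1\le\eta\le\binom\nu3$, and that all $d_i\le\eta$. Put $r=2\eta+1$ and $\lambda=r^2$.

A *switch* of length $a\ge2$ and price $p\in\{1,3\}$ is a chain $y_1<\dots<y_a$ together with an element $z$ incomparable to the chain. Its only nonzero costs are $c(y_1,z)=4$ and $c(z,y_a)=4-p$. Compared with placing $z$ first (*off*), placing it last (*on*) costs $p$ more, and any other position costs $4$ more.

Let $\rho$ arrange the following switches in series, with zero costs between them:

- for each $i\in[\nu]$, a switch of price $1$ and length $a_i=\lceil\lambda/(r-2d_i)\rceil$;
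- $r-\eta$ switches of price $3$ and length $4\lambda$.

The graph $G_\rho$ is a union of stars and has pathwidth $1$. For $\delta=3$, the admissible rankings correspond to the sets of switches with total price at most $3$.

Consider $r$ distinct admissible rankings, and suppose that switch $j$, of length $a_j$ and price $p_j$, is on in $x_j$ of them. With $\varphi_j(x)=a_jx(r-x)-\lambda p_jx$, their diversity is

$$\sum_ja_jx_j(r-x_j)\le3r\lambda+\sum_j\varphi_j(x_j).$$

Equality holds exactly when every ranking has total price $3$.

For a switch of price $3$, distinctness forces $x_j\le1$, and $\varphi_j(1)>\varphi_j(0)$. For switch $i$ of price $1$, put $g=r-2d_i\in[r]$. Then

$$g\ge\frac\lambda{a_i}>g-\frac{g^2}{\lambda+g}>g-1 .$$

So the concave parabola $\varphi_i$ peaks at $(r-\lambda/a_i)/2\in[d_i,d_i+\tfrac12)$, and $d_i$ is its unique integer maximizer.

Let $d$ be $3r\lambda$ plus the sum of these maximum values. Diversity $d$ is reached exactly when every ranking has price $3$, each switch of price $3$ is used once, and $x_i=d_i$ for all $i\in[\nu]$. In that case the other $\eta$ rankings are distinct triples with degrees $d_1,\dots,d_\nu$. Conversely, any such family of triples yields rankings of diversity $d$. ∎

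## 8 Conclusion

Diverse Kemeny aggregation remains fixed-parameter tractable when unanimity is replaced by any fixed majority margin. For fixed width and imperfection, the most diverse set of $r$ distinct rankings can be found in time subexponential in $r$. Under ETH, the $w\log w$ in the exponent is already necessary for two optimal rankings.

Three questions remain. Our ETH bound concerns $r=2$, so it does not show that the product $rw\log w$ is necessary as $r$ grows. For fixed $s\ge2$, we do not know whether $2^{O(r\log r)}$ can be lowered to $2^{O(r)}$. Finally, we leave open whether the dependence on $\delta$ can be made polynomial, for fixed $w$ and $r$, when the rankings need not extend the unanimity order.
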